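# Identifying a Stationary Point by Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison-based methods for non-convex optimization are known to visit an $\epsilon$-stationary point, but they do not say which iterate it is. We determine the cost of naming one. Let $f\colon\mathbb R^n\to\mathbb R$ have $L_1$-Lipschitz gradient, initial gap $\Delta$, and an initial sublevel set of radius $D\in[\sqrt{\Delta/L_1},\infty]$. For small $\epsilon$ and at least polylogarithmic dimension, outputting a single $\epsilon$-stationary point with failure probability $\delta$ takes
$$\Theta\Big(\frac{nL_1}{\epsilon^2}\min\Big\{\frac{\Delta}{\delta},\ D\sqrt{L_1\Delta}\Big\}\Big)$$
comparisons. On a bounded sublevel set, a stationary point can thus be identified with certainty and with no loss in the exponent of $\epsilon$. Without such a bound, confidence costs a factor $1/\delta$, although it is free with function values. We also obtain the tradeoff for lists of $k$ points, for quantum comparisons up to logarithms, and for Lipschitz Hessians at the rate $\epsilon^{-1.5}$ up to a factor $\widetilde O(n)$.

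## 1 Introduction

A point $x$ is $\epsilon$-stationary for $f\colon\mathbb R^n\to\mathbb R$ if $\|\nabla f(x)\|\le\epsilon$. We consider computing such a point from a start $x_0$ with $f(x_0)-\inf f\le\Delta$. The only access to $f$ is a comparison oracle, which on input $(x,y)$ reports either $f(x)\ge f(y)$ or $f(x)\le f(y)$. On a tie, either answer is allowed.

For convex objectives, comparisons achieve accelerated rates [10, 12]. For non-convex objectives with Lipschitz gradient, the stochastic three-point method [2] reaches a stationary point in $O(n/\epsilon^2)$ queries. This order is optimal even for exact function values when $n$ is large [11, 18]. Under a Lipschitz Hessian, Wang, Zhang, Tao, Zhang and Li [16] give a trust-region method with a bound of $\widetilde O(n^2/\epsilon^{1.5})$ comparisons.

The output of [16] is a list of $O(\epsilon^{-1.5})$ points. Its authors observe that comparisons cannot in general test stationarity, and they suggest the lowest iterate as a heuristic choice. The usual ways of making a reliable choice are unavailable. Direct search uses sufficient-decrease tests [9], and the validation phase of Ghadimi and Lan [7] estimates gradient norms. A random iterate, also used in [7], gives a failure probability only inversely proportional to the length of the run. Scheinberg and Xiong [13] propose an ordinal stationarity certificate, but their optimization guarantees concern convex preferences. This leaves the following question.

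> *How many comparisons does it take to say which point is stationary?*

Some obstruction is easy to see. The functions $2\epsilon r\arctan((x_1-a)/r)$, $a\in r\mathbb Z$, all give the same comparisons, and every point is non-stationary for one of them. So no algorithm can always succeed. We show that such an impossibility requires an unbounded sublevel set, and we find the cost in general.

**Our results.** Let $\mathcal F_p$ be the class of functions with $L_1$-Lipschitz gradient and $L_p$-Lipschitz $p$-th derivative that satisfy
$$f(x_0)-\inf f\le\Delta,\qquad \{x:f(x)\le f(x_0)\}\subseteq\{x:\|x-x_0\|\le D\}.$$
We allow $D=\infty$. A *$(k,\delta)$-algorithm* outputs at most $k$ points, and for each $f\in\mathcal F_p$ its list contains an $\epsilon$-stationary point with probability at least $1-\delta$. Put
$$T=\frac{\Delta L_p^{1/p}}{\epsilon^{(p+1)/p}},\qquad W=\Big(\frac{\Delta}{L_p}\Big)^{\frac1{p+1}},\qquad M=\min\Big\{\delta^{-1/k},\ \max\Big\{1,\frac{D}{k^{p/(p+1)}W}\Big\}\Big\}.\tag{1}$$
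Here $T$ is the optimal dimension-free complexity with derivative access [3]. We show that $M$ is the extra factor paid for identification.

**Theorem 1 (Informal).** *There is a $(k,\delta)$-algorithm using $O(nTM+k\log(2TM))$ comparisons for $p=1$, and one using $\widetilde O(n^2TM)$ comparisons for $p=2$. Neither needs to know $D$, and both are deterministic when $\delta=0$.*

In the setting of [16], for example, a single point that is certainly $\epsilon$-stationary can be found with
$$\widetilde O\big(n^2\sqrt{L_2}\,\epsilon^{-1.5}\,(\Delta+DL_2^{1/3}\Delta^{2/3})\big)$$
comparisons.

**Theorem 2 (Informal).** *Fix $p\ge1$. Suppose that $T$ is large, $k\le T^{0.9}$, $M\le T^{10}$, $D\ge W$, $L_1\ge\Delta/W^2$ and $n\ge C\log^2T$. Then every $(k,\delta)$-algorithm needs $\Omega(nTM)$ comparisons, or $\Omega(TM)$ quantum comparisons.*

Theorem 6 also covers larger $k$ and $M$, with a polylogarithmic loss. For $p=1$, the classical bounds match up to a constant in all parameters, and the quantum bound is tight up to logarithms when $\delta>0$ (Corollary 1). For $p=2$, a factor $\widetilde O(n)$ remains between the classical bounds.

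The lower bounds for function values [11, 18] correspond to $M=1$. They cannot be pushed further, since finite-difference gradient descent returns a certified point from $O(nT)$ values for every $D$. Theorem 2 therefore separates comparisons from function values by a polynomial factor.

**Techniques.** Suppose that every step of a descent method either lowers $f$ by $\eta$ or produces a stationary point. We must then find a step whose decrease is below $\eta$, without observing any decrease.

We use the *chord* from the first iterate to the last. It crosses the level of every iterate, and its length is at most $D$ however long the run is. In a long run, many levels therefore crowd together on the chord, and bisection finds two consecutive levels that are crossed close to each other. Interpolation through the bisection points then bounds the slope of $f$ there (Section 3).

The lower bound rests on the familiar invariance of comparisons under $f\mapsto\phi\circ f$ for increasing $\phi$ [8, 13], which Lobanov [10] uses in convex lower bounds. We build a function $F$ that is $M$ times deeper than the gap allows. We then choose a random $\phi$ that flattens all but about a $1/M$ fraction of its levels. An algorithm that has not reached the bottom must guess which levels were flattened.

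The difficulty is to keep $\phi\circ F$ smooth. The term $\phi''\nabla F\nabla F^\top$ requires a bound on $\|\nabla F\|$ that does not grow with $M$, whereas the gradient of the chain of Carmon et al. [3] grows with its length. We instead arrange gates like theirs in a binary tree, so that only one root-to-leaf path is active at any point. Hierarchies that reuse coordinates appear in [17, 18]. What we need in addition is simultaneous control of the diameter and of every derivative order.

**Open questions.**

- What is the right power of $n$ for $p=2$? Any deterministic step routine in the sense of Definition 1 can be used in our selection procedure, for any $p$.
- What is the optimal dependence on $\delta$ in fixed dimension?
- Can a second-order stationary point be identified at the same cost?

## 2 Preliminaries

**Basic notation.** Norms are Euclidean or operator norms. Throughout, $n\ge2$, $1\le k\le T$, $0\le\delta\le1/3$ and $M<\infty$. Constants denoted $C$ depend only on $p$, and $\widetilde O$ hides logarithms of the problem parameters.

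In an algorithm, "if $f(x)\ge f(y)$" stands for one query. The branch taken guarantees the corresponding weak inequality. We use the standard bounds
$$|f(x+z)-(\text{degree-}p\text{ Taylor polynomial at }x)(z)|\le\frac{L_p\|z\|^{p+1}}{(p+1)!}$$
and
$$\|\nabla f(x)\|\le\sqrt{2L_1\Delta}\quad\text{whenever }f(x)\le f(x_0).\tag{2}$$

**Quantum notation.** The quantum comparison oracle is the unitary map $|x\rangle|y\rangle|b\rangle\mapsto|x\rangle|y\rangle|b\oplus\mathbf 1\{f(x)>f(y)\}\rangle$.

**Gradient direction estimation using comparisons.** Gradient directions can be estimated to constant accuracy with $O(n)$ randomized comparisons [15] or $O(n\log n)$ deterministic ones [13]. Appendix A proves the following variant.

**Lemma 1.** *A deterministic procedure $\mathtt{Direction}(x)$ uses $O(n)$ comparisons and returns a unit vector $u$. If $\|\nabla f(x)\|>\epsilon$, then $\langle\nabla f(x),u\rangle\ge\|\nabla f(x)\|/2$.*

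## 3 Selecting a Step of Small Descent by Comparisons

In this section, we locate a small decrease in a descending sequence. Let $N=2^J$ and $\eta>0$. Suppose that
$$f(a)\ge f(z_0)\ge f(z_1)\ge\dots\ge f(z_N)\ge f(b),\qquad f(z_0)\le f(x_0).\tag{3}$$
We then say that the segment $[a,b]$ *brackets* the sequence.

> **Algorithm 1:** $\mathtt{ChordSelect}(z_0,\dots,z_N;a,b)$
>
> 1. Set $(i,j)\gets(0,N)$.
> 2. While $j-i>1$ and $\|a-b\|>\eta/(2\sqrt{L_1\Delta})$, set $c\gets(a+b)/2$ and $m\gets(i+j)/2$, and do the following:
>    - if $f(c)\ge f(z_i)$, set $a\gets c$;
>    - else if $f(c)\le f(z_j)$, set $b\gets c$;
>    - else if $f(c)\ge f(z_m)$, set $(a,i)\gets(c,m)$;
>    - else set $(b,j)\gets(c,m)$.
> 3. Return $i$.

**Theorem 3.** *Let $f\in\mathcal F_p$, assume (3), and put $\ell=\|a-b\|$. Algorithm 1 uses $O(\log(2+\ell\sqrt{L_1\Delta}/\eta))$ comparisons. Let $C_p=p(p+1)4^{p+1}$. If some positive $A\ge f(z_0)-f(z_N)$ satisfies*
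$$\frac{C_pA\Gamma}{N}<\eta,\qquad\text{where }\ \Gamma=\max\{1,\ \ell(L_p/A)^{1/(p+1)}\},$$
*then the output satisfies $f(z_i)-f(z_{i+1})<\eta$.*

*Proof.* Each round halves the segment, which gives the query bound. Each round also preserves $f(a)\ge f(z_i)\ge f(z_j)\ge f(b)$. Hence the final segment contains a piece along which $f$ passes from $f(z_i)$ to $f(z_j)$ without exceeding $f(z_i)$. If the loop stops because the segment is short, (2) gives $f(z_i)-f(z_j)\le\eta/\sqrt2$, as required.

Otherwise exactly $J$ rounds took one of the last two branches. Parametrize the original segment by arc length, and let $\psi$ be the restriction of $f-f(z_N)$ to it. Let $I_1\supset\dots\supset I_J$ be the segments at the start of these $J$ rounds, with lengths $h_s$ and midpoints $\mu_s$. Then
$$h_{s+1}\le h_s/2,\qquad h_s\le2^{1-s}\ell,\qquad 0\le\psi(\mu_s)\le A.$$
Choose $s\ge1$ with $\Gamma\le2^{s-1}<2\Gamma$. If $s+p>J$, then $N\le2^{p+1}\Gamma$. In that case $A\le C_pA\Gamma/N<\eta$ and we are done.

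So assume $s+p\le J$, and note that $L_ph_s^{p+1}\le A$. Put $h=h_{s+p}$ and fix $t\in I_{s+p}$. For $s\le q<q'\le s+p$, the point $\mu_q$ is not interior to $I_{q'}$. Therefore
$$|\mu_q-\mu_{q'}|\ge h_{q'}/2\ge h/2,\qquad |t-\mu_{q'}|\le|\mu_q-\mu_{q'}|,\qquad|t-\mu_q|\le2|\mu_q-\mu_{q'}|.$$
Each Lagrange basis polynomial for the nodes $\mu_s,\dots,\mu_{s+p}$ is thus a product of $p$ affine factors, each of size at most $2$ at $t$ and of slope at most $2/h$ in absolute value. Its derivative at $t$ has size at most $p2^p/h$.

The degree-$p$ Taylor polynomial $P$ of $\psi$ at $t$ satisfies $|P(\mu_q)|\le A+L_ph_s^{p+1}\le2A$ at every node. Hence
$$|\psi'(t)|=|P'(t)|\le p(p+1)2^{p+1}A/h .$$
The final segment lies in $I_{s+p}$ and has length at most $h2^{s+p-1-J}\le2^{p+1}h\Gamma/N$. Multiplying these two bounds gives $f(z_i)-f(z_{i+1})\le C_pA\Gamma/N<\eta$. ∎

## 4 Descent Steps by Comparisons

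In this section, we construct steps for which a small decrease certifies one specified point.

**Definition 1.** An *$\eta$-step* is a deterministic procedure that maps each $x$ with $f(x)\le f(x_0)$ to a pair $(x^+,y)$ such that $f(x^+)\le f(x)$ and
$$\|\nabla f(y)\|>\epsilon\ \Longrightarrow\ f(x)-f(x^+)\ge\eta .$$

**Theorem 4.** *For $p\in\{1,2\}$ there is an $\eta$-step with $\Delta/\eta=\Theta(T)$. It uses $O(n)$ comparisons if $p=1$ and $\widetilde O(n^2)$ comparisons if $p=2$.*

For $p=2$ we follow the idea of [16] of taking a trust-region step on a quadratic model known up to scale. We do not use their normalized Hessian estimator, because comparisons do not determine that matrix in general:
$$\nabla^2(\phi\circ f)=\phi'\nabla^2f+\phi''\nabla f\nabla f^\top .$$
For example, the functions $\arctan(x_1\pm1)$ give identical comparisons and have opposite normalized Hessians at $0$. Instead, we recover the Taylor model up to *two* unknown scalars, and remove one of them by a line search.

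### 4.1 The step for Lipschitz Hessians

Let $e_1,\dots,e_n$ be the standard basis, and set
$$r=\sqrt{\frac{\epsilon}{40L_2}},\qquad h=\frac{\min\{r,\ \epsilon/L_1,\ L_1/L_2\}}{500n},\qquad z_{ij}=\frac h2(e_i+e_j),\qquad Z=\{\pm z_{ij}:i\le j\}.$$
For a quadratic $P$ with $P(0)=0$, put $\|P\|_*=\|\nabla P(0)\|+r\|\nabla^2P\|$. On the ball of radius $r$ we have $\|\nabla P\|\le\|P\|_*$ and $|P|\le r\|P\|_*$.

Given $\varphi\colon Z\to\mathbb R$, write $E_{ij}=\varphi(z_{ij})+\varphi(-z_{ij})$. Let $\Pi\varphi$ be the quadratic that vanishes at $0$, has gradient entries $(\varphi(he_i)-\varphi(-he_i))/(2h)$ there, and has Hessian entries $(4E_{ij}-E_{ii}-E_{jj})/(2h^2)$. The map $\Pi$ is linear, it reproduces every quadratic vanishing at $0$, and
$$\|\Pi\varphi\|_*\le 7nr\,\|\varphi\|_\infty/h^2.\tag{4}$$

> **Algorithm 2:** $\mathtt{QuadraticStep}(x)$
>
> 1. Set $u\gets\mathtt{Direction}(x)$.
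> 2. If $f(x-2ru)\le f(x)$, return $y=x$ and, as $x^+$, the lower of $x$ and $x-ru$.
> 3. Test $f(x-4hu)\le f(x+z)\le f(x+4hu)$ for all $z\in Z\cup\{0\}$. If a test fails, return $(x,x)$.
> 4. For each $z\in Z$, find by bisection $t_z\in[-4h,4h]$ with $|f(x+t_zu)-f(x+z)|\le L_2h^3$. Likewise find $s\in[4h,2r]$ with $|f(x-su)-f(x)|\le L_2h^3$.
> 5. Set $P_1\gets\Pi(z\mapsto t_z)$ and $P_2\gets\Pi(z\mapsto t_z^2/2)$. If $\|P_2\|_*>5r$, return $(x,x)$.
> 6. Let $z^\star$ minimize $P=P_1+(2/s)P_2$ over $\|z\|\le r$. Return $y=x+z^\star$ and, as $x^+$, the lower of $x$ and $y$.

Lines 2 and 3 supply the brackets for Line 4. By (2), $f$ is $(\sqrt{2L_1\Delta}+2L_1r)$-Lipschitz on the segments searched. So each bisection reaches the required accuracy in a known, logarithmic number of rounds.

Write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $a=\langle g,u\rangle$, $b=u^\top Hu$, and
$$\psi(t)=f(x+tu)-f(x),\qquad Q(z)=\langle g,z\rangle+\tfrac12z^\top Hz.$$

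**Lemma 2.** *Suppose $\|g\|>\epsilon$. Then Algorithm 2 does not return in Line 3 or 5. If it returns in Line 2, then $f(x)-f(x^+)\ge\epsilon r/8$.*

*Proof.* Lemma 1 gives $a\ge\|g\|/2$. If $\psi(-2r)\le0$, then $-2ar+2br^2\le\frac43L_2r^3$. Hence
$$\psi(-r)\le-ar+\tfrac12br^2+\tfrac16L_2r^3\le-\tfrac12ar+\tfrac12L_2r^3\le-\epsilon r/8 .$$

For Line 3, we have $\pm\psi(\pm4h)\ge2h\|g\|-8L_1h^2$, while $|f(x+z)-f(x)|\le h\|g\|+L_1h^2/2$. All the tested inequalities therefore hold strictly.

For Line 5, the definition of $t_z$ gives $|at_z-\langle g,z\rangle|\le10L_1h^2$. Since $|t_z|\le4h$ and $|\langle g,z\rangle|/a\le2h$,
$$\big|t_z^2/2-\langle g,z\rangle^2/(2a^2)\big|\le60L_1h^3/\epsilon .$$
By (4), $\|P_2\|_*\le4r+420nrL_1h/\epsilon\le5r$. ∎

The next lemma needs no lower bound on $\|g\|$. This matters because the algorithm cannot tell whether $x$ is already stationary.

**Lemma 3.** *If Line 6 is reached, then $\|Q-a_+P\|_*\le6L_2r^2$, where $a_+=\max\{a,0\}$.*

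*Proof.* Line 3 gives $\psi(4h)\ge\psi(-4h)$, so $a\ge-3L_2h^2$ by Taylor's theorem. Expanding $f(x+z)$ and $f(x+t_zu)$ gives
$$|Q(z)-at_z-bt_z^2/2|\le12L_2h^3\qquad(z\in Z).$$
Replacing $a$ by $a_+$ adds at most $12L_2h^3$. By (4),
$$\|Q-a_+P_1-bP_2\|_*\le168nrL_2h\le L_2r^2.$$
The choice of $s$ gives $|-as+bs^2/2|\le L_2s^3/6+L_2h^3$. As $4h\le s\le2r$,
$$|b-2a_+/s|\le\tfrac23L_2r+\tfrac18L_2h+\tfrac32L_2h\le L_2r .$$
The claim follows because $\|P_2\|_*\le5r$. ∎

### 4.2 Proof of Theorem 4

For $p=1$, let $u=\mathtt{Direction}(x)$ and $y=x$. Let $x^+$ be the lower of $x$ and $x-\epsilon u/(2L_1)$. Lemma 1 and smoothness show that this is an $\eta$-step with $\eta=\epsilon^2/(8L_1)$.

For $p=2$, use Algorithm 2 with $\eta=\epsilon r/8$. It makes $\widetilde O(n^2)$ comparisons. By Lemma 2, only a return in Line 6 remains to be checked.

The point $z^\star$ minimizes $\widetilde Q=a_+P$ on the ball of radius $r$. The trust-region optimality conditions [14] give $\mu\ge0$ with
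$$\nabla\widetilde Q(z^\star)=-\mu z^\star,\qquad\nabla^2\widetilde Q+\mu I\succeq0,\qquad\mu(r-\|z^\star\|)=0.$$
These imply $\widetilde Q(z^\star)\le-\frac\mu2\|z^\star\|^2=-\frac r2\|\nabla\widetilde Q(z^\star)\|$. Lemma 3 gives $\|\nabla\widetilde Q(z^\star)\|\ge\|\nabla f(y)\|-6.5L_2r^2$, and also
$$f(y)-f(x)\le\widetilde Q(z^\star)+6L_2r^3+\tfrac16L_2r^3\le-\tfrac r2\|\nabla f(y)\|+10L_2r^3 .$$
If $\|\nabla f(y)\|>\epsilon$, the right side is at most $-\epsilon r/4$. ∎

## 5 Identifying Stationary Points

In this section, we combine an $\eta$-step with Algorithm 1 to prove Theorem 1. We read $\delta^{-1/k}$ as $\infty$ when $\delta=0$.

> **Algorithm 3:** $\mathtt{Identify}(k,\delta)$
>
> For $N=2k,4k,8k,\dots$:
>
> 1. Extend the run $(x_{t+1},y_t)\gets\mathtt{Step}(x_t)$ through $t=N-1$. Set $\ell\gets\|x_N-x_0\|$.
> 2. If $N>2C_p(\Delta/\eta)\max\{1,\ \ell/(k^{p/(p+1)}W)\}$, do the following.
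>    - Cut the run into $2k$ groups of $N/(2k)$ consecutive steps, and cut the chord $[x_0,x_N]$ into $k$ equal pieces.
>    - Find $k$ groups that are each bracketed by some piece (Lemma 4).
>    - Run Algorithm 1 on each of these groups, and return the points $y_t$ of the $k$ selected steps.
> 3. If $N\ge(\Delta/\eta)\delta^{-1/k}$, return $y_t$ for $k$ independent uniform indices $t\in\{0,\dots,N-1\}$.

**Theorem 5.** *With the steps of Theorem 4, Algorithm 3 is a $(k,\delta)$-algorithm. It uses $O(nTM+k\log(2TM))$ comparisons for $p=1$ and $\widetilde O(n^2TM)$ comparisons for $p=2$. Whenever it returns in Line 2, its list is certain to contain an $\epsilon$-stationary point, even if $D=\infty$.*

**Lemma 4.** *The $k$ groups in Line 2 exist and can be found with $O(k)$ comparisons.*

*Proof.* Let $c_0=x_0,c_1,\dots,c_k=x_N$ be the endpoints of the pieces. Let $A_0\ge\dots\ge A_{2k}$ be the values of $f$ at the group boundaries.

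Start with $i=0$. For $m=0,\dots,2k$ in turn, increase $i$ while $i<k-1$ and $f(c_{i+1})\ge A_m$, and then record $i(m)=i$. This takes $O(k)$ comparisons. Since $f(c_0)=A_0$ and $f(c_k)=A_{2k}$, it ensures
$$f(c_{i(m)})\ge A_m\ge f(c_{i(m)+1}).$$
The index $i(m)$ changes at most $k-1$ times. So more than $k$ groups have $i(m)=i(m+1)$, and each such group is bracketed by $[c_{i(m)},c_{i(m)+1}]$. ∎

*Proof of Theorem 5.* Suppose the algorithm returns in Line 2. One of the $k$ groups has total decrease at most $A=\Delta/k$. Apply Theorem 3 to this group, which has $N/(2k)$ steps and is bracketed by a segment of length $\ell/k$. The hypothesis of that theorem is exactly the test in Line 2. So the selected step decreases $f$ by less than $\eta$, and its point $y_t$ is $\epsilon$-stationary.

Suppose it returns in Line 3. At most $\Delta/\eta$ of the points $y_t$ are non-stationary. The failure probability is therefore at most $(\Delta/(\eta N))^k\le\delta$.

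Since $\ell\le D$, the algorithm stops with $N=O(k+M\Delta/\eta)=O(TM)$. When Line 2 is executed, its test implies $(\ell/k)\sqrt{L_1\Delta}/\eta\le NW\sqrt{L_1/\Delta}$. Selection thus costs $O(k\log(2+NW\sqrt{L_1/\Delta}))$ comparisons, and $W\sqrt{L_1/\Delta}=1$ when $p=1$. Adding the cost of the $N$ steps gives the bounds. ∎

## 6 Lower Bounds for Identification

In this section, we show that the factor $M$ is necessary for every order of smoothness.

**Theorem 6.** *For each $p\ge1$ there is a constant $C$ with the following property. Let $T>k$ and $\lambda=2\log(TM)/\log(T/k)$. Assume*
$$T/k\ge\lambda^C,\qquad n\ge C\log^2(TM),\qquad D\ge W,\qquad L_1\ge\Delta/W^2.$$
*Then every $(k,\delta)$-algorithm makes at least $nTM/\lambda^C$ comparisons in expectation on some $f\in\mathcal F_p$.*

The condition on $L_1$ is an identity when $p=1$. We always have $\lambda\ge2$, and $\lambda=O(1)$ in the range of Theorem 2. Below, $X\lesssim Y$ means $X\le\lambda^CY$ for some $C=C(p)$. We take $x_0=0$.

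### 6.1 The hard function

Fix $K\ge1$ and $\alpha\in[\frac1{p+1},1-\frac1{2\lambda}]$. Put $N=2^K$ and $\rho=N^\alpha$, and assume $n\ge CK^2$ for a large constant $C$.

Take a complete binary tree with $N$ leaves. Leaves have height $0$, and the children of a node $w$ are $w0$ and $w1$. Split the coordinates of $\mathbb R^n$ into two blocks for each height $j=0,\dots,K$. The two blocks of height $0$ have dimension $\lfloor n/4\rfloor$, and all blocks have dimension at least $m=\lfloor n/(4K)\rfloor$. Left children and the root use the first block of their height, and right children use the second. Write $b(w)$ for the block of $w$.

Each node $w$ receives an independent uniform unit vector $v_w$ in its block. Define lengths and rewards by
$$\omega_j=\min\{j+1,\,K-j+1\}^2,\qquad \ell_j=\omega_j2^{\alpha j},\qquad R_{-1}=0,\qquad R_j=2R_{j-1}+7\ell_j .$$
Put $R=R_K$ and $\rho'=8\sum_j\ell_j$. The bounds on $\alpha$ give
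$$R_j\le7\cdot2^j\sum_{i\ge0}(i+1)^22^{-i/(2\lambda)}\lesssim2^j,\qquad\rho\le\rho'\le8\rho\sum_{i\ge0}(i+1)^22^{-\alpha i}\lesssim\rho.\tag{5}$$

Fix four smooth nonincreasing functions on $[0,\infty)$, each constant near $0$:

- a *gate* $\gamma$, equal to $1$ on $[0,0.2]$ and to $0$ on $[0.3,\infty)$;
- a *switch* $\sigma$, equal to $1$ on $[0,0.4]$ and to $0$ on $[0.5,\infty)$;
- a *slope* $e$ with values in $[0,1]$, with $e'\le-1$ on $[0.2,0.5]$ and $e=0$ on $[0.6,\infty)$;
- a *hint* $h$ with values in $[0,6]$, with $h'\le-1$ on $[0.2,5]$ and $h=0$ on $[6,\infty)$.

Fix also a smooth nondecreasing *wall* $u$, with $u=0$ on $[0,2]$ and $u'=2$ on $[3,\infty)$.

For a node $w$ of height $j$, let $d_w(x)=\|x_{b(w)}/\ell_j-v_w\|$. Write $\gamma_w=\gamma(d_w)$, and define $\sigma_w,e_w,h_w$ in the same way. Set recursively
$$V_w=\ell_je_w+\sigma_w(R_j-\ell_j)+(1-\sigma_w)I_w,\qquad I_w=\begin{cases}\ell_0h_w,&j=0,\\ V_{w0}+\gamma_{w0}\,(V_{w1}+\gamma_{w1}\ell_jh_w),&j>0.\end{cases}\tag{6}$$
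By induction, $0\le I_w\le R_j-\ell_j$ and $0\le V_w\le R_j$.

Informally, finding $v_{w0}$ opens the right subtree, and then finding $v_{w1}$ reveals a hint toward $v_w$. Reaching $v_w$ replaces both subtrees by a constant reward, which frees their coordinates.

Writing $\ell_b=\ell_j$ for a block $b$ of height $j$, the hard function is
$$F(x)=-V_{\rm root}(x)+\sum_b\ell_b\,u(\|x_b\|/\ell_b)+R\,u(\|x\|/\rho').$$
It is smooth. Since $u(4)\ge2$, it satisfies
$$F\ge-R,\qquad F(0)\le0,\qquad\{F\le0\}\subseteq\{\|x\|\le4\rho'\}.\tag{7}$$

### 6.2 Derivative bounds

**Lemma 5.** *For $1\le s\le p+1$, we have $\|\nabla^sF\|\lesssim\max\{1,N/\rho^s\}$ everywhere.*

*Proof.* Let $B_j^{(s)}$ be the supremum of $\|\nabla^sV_w\|$ over all points and all nodes of height $j$, with $B_{-1}^{(s)}=0$. Let $\beta_j^{(s)}=\max\{1,2^{j(1-\alpha s)}\}$. This is nondecreasing in $j$, and
$$\beta_j^{(s')}\ell_j^{\,s'-s}\le\beta_j^{(s)}/\omega_j\qquad(0\le s'<s).\tag{8}$$

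Let $w$ have height $j\ge1$. On the open set $\{d_{w0}>0.3\}$ we have $I_w=V_{w0}$. On the open set $\{d_{w0}<0.4\}$ we have $V_{w0}=\ell_{j-1}e_{w0}+R_{j-1}-\ell_{j-1}$. These sets cover $\mathbb R^n$, and $\ell_{j-1}\ge\ell_j/8$. So near each point we can write $V_w=X+YV_{w'}$ for a *single* child $w'$, where
$$0\le Y\le1,\qquad\|\nabla^sY\|\le C\ell_j^{-s},\qquad\|\nabla^sX\|\le CR_j\ell_j^{-s}.$$
Leibniz's rule gives the following bound, which also holds for $j=0$:
$$B_j^{(s)}\le B_{j-1}^{(s)}+CR_j\ell_j^{-s}+C\sum_{s'<s}B_{j-1}^{(s')}\ell_j^{\,s'-s}.$$

We prove $B_j^{(s)}\lesssim\beta_j^{(s)}$ for all $j$ by induction on $s$. The case $s=0$ is (5). For $s\ge1$, the induction hypothesis and (8) show that the increment at height $j$ is $\lesssim\beta_j^{(s)}/\omega_j$. Summing and using $\sum_j1/\omega_j\le4$ completes the induction.

The block walls contribute at most $C\sum_j\ell_j^{1-s}\le C\sum_jR_j\ell_j^{-s}\lesssim\beta_K^{(s)}$. The last term of $F$ contributes at most $CR\rho^{-s}\lesssim\beta_K^{(s)}$. Finally, $\beta_K^{(s)}=\max\{1,N/\rho^s\}$. ∎

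**Lemma 6.** *If $d_{\rm root}(x)>0.2$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* Suppose first that some block has $\|x_b\|>7\ell_b$. Then $V_{\rm root}$ is locally independent of that block, and the outward radial derivative of $F$ in the block is at least $2$. So assume there is no such block. Then $\|x\|<2\rho'$, and the last term of $F$ vanishes near $x$.

For a node $z$ with $d_z(x)>0$, let $\partial_z$ be the derivative at $x$ in the unit direction that moves $x_{b(z)}$ toward $\ell_{b(z)}v_z$. Thus $\partial_zd_z=-1/\ell_{b(z)}$.

*Claim.* If $d_w(x)>0.2$, then the subtree rooted at $w$ contains a node $z$ with
$$d_z(x)>0.2\qquad\text{and}\qquad\partial_zV_w\ge\mathbf 1\{d_z(x)\le5\}.$$
Moreover, $z=w$ if $d_w(x)\le0.5$.

We use induction on the height $j$ of $w$. If $d_w\le0.5$, take $z=w$. The function $I_w$ depends on the block $b(w)$ only through $h_w$, so $\partial_wI_w\ge0$. Hence
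$$\partial_wV_w=-e'(d_w)-\frac{\sigma'(d_w)}{\ell_j}(R_j-\ell_j-I_w)+(1-\sigma_w)\partial_wI_w\ge1.$$
If $d_w>0.5$, then $V_w=\ell_je_w+I_w$ near $x$, and there are three cases.

1. *Either $w$ is a leaf, or $d_{w0},d_{w1}\le0.2$.* Take $z=w$. Then $\partial_wV_w\ge-h'(d_w)\ge\mathbf 1\{d_w\le5\}$.
2. *$d_{w0}>0.2$.* Take the node $z$ given by the claim for $w0$. If $z\ne w0$, then $d_{w0}>0.5$, so $\gamma_{w0}$ vanishes near $x$. If $z=w0$, then $\partial_z\gamma_{w0}\ge0$, and the nonnegative factor multiplying $\gamma_{w0}$ in (6) does not depend on the block $b(w0)$. Either way, $\partial_zV_w\ge\partial_zV_{w0}$.
3. *$d_{w0}\le0.2<d_{w1}$.* Take the node $z$ given by the claim for $w1$. Near $x$, both $V_{w0}$ and $\gamma_{w0}$ depend only on the block $b(w0)\ne b(z)$, and $\gamma_{w0}(x)=1$. Since $\partial_z\gamma_{w1}\ge0$, we get $\partial_zV_w\ge\partial_zV_{w1}$.

This proves the claim. Apply it to the root, and let $\xi=x_{b(z)}/\ell_{b(z)}$. The derivative $\partial_z$ of the block walls is zero if $\|\xi\|\le2$. Otherwise it is
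$$-u'(\|\xi\|)\frac{\langle\xi,\xi-v_z\rangle}{\|\xi\|\,\|\xi-v_z\|}\le-u'(\|\xi\|)\frac{\|\xi\|-1}{\|\xi\|+1}\le0 .$$
If $d_z>5$, then $\|\xi\|>4$ and this is at most $-1$. In all cases $\partial_zF\le-1$. ∎

### 6.3 The cost of reaching the root

Say that $x$ *hits* $w$ if $d_w(x)<0.6$. This forces $\langle v_w,\hat\xi\rangle>0.8$, where $\hat\xi$ is the direction of $x_{b(w)}$. The part of the unit ball under this cap lies in the ball of radius $5/8$ about $5\hat\xi/8$. Comparing volumes gives, for every fixed $x$,
$$\Pr[x\text{ hits }w]\le(5/8)^{\dim b(w)}\le\exp(-\dim b(w)/4).\tag{9}$$

List the nodes in post-order as $w_1,\dots,w_J$, where $J=2N-1$ and $w_J$ is the root. Let $F^{(i)}$ be obtained from $F$ by replacing $e_w,\sigma_w,\gamma_w$ with zero for all $w\in\{w_i,\dots,w_J\}$. It has two properties.

- **(a)** $F^{(i)}(x)=F(x)$ if $x$ hits none of $w_i,\dots,w_J$.
- **(b)** $F^{(i)}$ depends only on $v_{w_1},\dots,v_{w_i}$.

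Property (a) is immediate. For (b), observe that in (6) the hint of every node other than $w_1$ is multiplied by the gate of its predecessor. Indeed, the predecessor of an internal node $w$ is $w1$. The predecessor of a leaf $y10\cdots0$ is $y0$, and $\gamma_{y0}$ multiplies all of $V_{y1}$.

From now on, the classical oracle answers "$\ge$" on ties.

**Lemma 7.** *Let $q=\lfloor n/20\rfloor$ and $Q=(N-1)q$. Suppose an algorithm makes at most $Q$ comparisons of $F$ and outputs at most $N$ points. Then, with probability at least $7/8$, no output hits the root.*

*Proof.* Fix the algorithm's random bits, so that it is a binary decision tree. Each round presents either a query pair or, at the end, the output list. Let $\tau_i$ be the first round in which the run on $F^{(i)}$ presents a point hitting $w_i$, with $\tau_i=\infty$ if there is none. Consider two events.

- $E_1$: for some $i<i'$, the run on $F^{(i)}$ presents a point hitting $w_{i'}$.
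- $E_2$: for some $i\ge1$ such that $w_{i+1}$ is a leaf and $\tau_i<\infty$, a point hitting $w_{i+1}$ appears in the decision tree at most $q$ levels below the vertex reached in round $\tau_i$ of the run on $F^{(i)}$.

By (b), the points in question are independent of the vector they must hit. So (9) gives
$$\Pr[E_1]\le J^2(2Q+N)\exp(-m/4),\qquad\Pr[E_2]\le N^22^{q+1}\exp(-\lfloor n/4\rfloor/4).$$
The sum is at most $1/8$ when $n\ge CK^2$ and $C$ is large.

Suppose neither event occurs. By (a), the runs on $F$ and $F^{(i)}$ present the same points through round $\tau_i$. Hence $\tau_i$ is the first round in which the true run hits $w_i$, and no later node is hit by then.

If $\tau_J$ were finite, we would have $\tau_1<\dots<\tau_J$. We would also have $\tau_{i+1}>\tau_i+q$ for each of the $N-1$ leaves $w_{i+1}$ with $i\ge1$. This gives $\tau_J>Q+1$, but there are at most $Q+1$ rounds. ∎

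### 6.4 Proof of Theorem 6

**Parameters.** Let $B=\lambda^{C_0}$, where $C_0=C_0(p)$ is chosen below. Let $N=2^K$ be the largest power of two not exceeding $TM/B$. Put
$$k'=\min\{k,(D/W)^{(p+1)/p}\}\ge1,\qquad S=\frac N{k'M},\qquad\rho=\frac N{S^{p/(p+1)}}=k'MS^{1/(p+1)}.$$
By (1), $k'<k$ implies $M=1$, and in all cases
$$Mk'^{\,p/(p+1)}W\le D.\tag{10}$$

Taking $C$ large in the theorem ensures $T/k\ge4B^2$. Then $N\ge k$ and $\sqrt{T/k}\le S\le N$. It follows that
$$\alpha=\frac{\log\rho}{\log N}=1-\frac p{p+1}\cdot\frac{\log S}{\log N}\in\Big[\frac1{p+1},\,1-\frac1{2\lambda}\Big].$$
So the construction of Section 6.1 applies, and the constants hidden in $\lesssim$ do not depend on $C_0$. Since $k'M\ge1$ and $S\ge1$, Lemma 5 yields
$$\|\nabla^sF\|\lesssim S^{1-s/(p+1)}\qquad(1\le s\le p+1).\tag{11}$$

**A random change of values.** Let $\nu=\lceil R/S\rceil$. Cover $[-R,0]$ by the *windows* $[-iS,-(i-1)S]$ for $i=1,\dots,\nu$. Independently of $F$, draw a uniform subset $\mathcal I\subseteq\{1,\dots,\nu\}$ of size
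$$\kappa=\min\{\nu,\ k+\lceil2\nu/M\rceil\}.$$
We have $\kappa S\lesssim N/M$. If $k'=k$, this follows from $kS=N/M$ and $\nu S\lesssim N$. If $k'<k$, it follows from $M=1$ and $\kappa\le\nu$.

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define $\phi$ by $\phi(0)=0$ and
$$\phi'(t)=\chi(t/S)+\sum_{i\in\mathcal I}\frac2{1+(t/S+i)^2}.$$
Then $\phi$ is strictly increasing. Also $\phi'\ge1$ on $[0,\infty)$ and on every window indexed by $\mathcal I$.

Every derivative of $1/(1+t^2)$ is $O(1/(1+t^2))$, and the indices $i$ are distinct integers. Hence $|\phi^{(a)}|\le CS^{1-a}$ for $1\le a\le p+1$. Each term in the chain rule for $\nabla^s(\phi\circ F)$ is the product of some $\phi^{(a)}$ and $a$ derivatives of $F$ whose orders sum to $s$. So (11) gives
$$\|\nabla^s(\phi\circ F)\|\lesssim S^{1-s/(p+1)}\qquad(1\le s\le p+1).\tag{12}$$

**Membership in the class.** Let $r_0=(\epsilon/L_p)^{1/p}$, so that $\epsilon r_0T=\Delta$ and $r_0T^{1/(p+1)}=W$. Define
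$$f(x)=2\epsilon r\,\phi(F(x/r)).$$
By (12), there is a non-random $r$ with $r_0\le r\lesssim r_0$ such that $\|\nabla^{p+1}f\|\le L_p$. The remaining conditions are checked as follows.

- The initial gap is at most
$$2\epsilon r\int_{-\infty}^0\phi'\le2\epsilon r(1+2\pi\kappa)S\lesssim\epsilon r_0N/M\le\Delta/B.$$
- By (5), (7) and (10), the initial sublevel set has radius at most
$$4r\rho'\lesssim r_0Mk'^{\,p/(p+1)}(N/M)^{1/(p+1)}\le B^{-1/(p+1)}D.$$
- For $p\ge2$, (12) and $S\le T/B$ give
$$\|\nabla^2f\|\lesssim(\epsilon/r_0)S^{(p-1)/(p+1)}\le B^{-(p-1)/(p+1)}\Delta/W^2.$$

A large enough $C_0$ therefore ensures that $f\in\mathcal F_p$ for every $F$ and $\mathcal I$.

**Failure probability.** Suppose a $(k,\delta)$-algorithm makes at most $Q/8$ comparisons in expectation on every function in $\mathcal F_p$. Comparisons of $f$ are exactly comparisons of $F(\cdot/r)$. So $F$ and the entire run are jointly independent of $\mathcal I$.

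By Markov's inequality, the run stops within $Q$ comparisons with probability at least $7/8$. Apply Lemma 7 to the algorithm truncated at $Q$ comparisons, and then apply Lemma 6. With probability at least $3/4$, every output $y$ satisfies $\|\nabla F(y/r)\|\ge1$.

Condition on such an $F$ and run. The values $F(y/r)$ lie in the union of $[0,\infty)$ and at most $k$ windows. If all these windows are indexed by $\mathcal I$, then every output has $\|\nabla f(y)\|\ge2\epsilon$.

When $\kappa=\nu$, this always happens, and the algorithm fails with probability at least $3/4>\delta$. When $\kappa<\nu$, it happens with probability at least $((\kappa-k)/\nu)^k\ge(2/M)^k$. The algorithm then fails with probability at least
$$\tfrac34(2/M)^k>M^{-k}\ge\delta .$$
Both cases are contradictions. Finally, $Q/8\ge nN/640\ge nTM/(1280B)$. ∎

The same construction handles quantum comparisons. We use the hybrid method [1], which was applied to optimization in [6, 19].

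**Corollary 1.** *Under the hypotheses of Theorem 6, every quantum $(k,\delta)$-algorithm needs at least $TM/\lambda^C$ queries in the worst case. For $p=1$ and $\delta>0$, $O(TM\log n\,\log(TM/\delta))$ quantum queries suffice.*

*Proof.* Consider an algorithm with $Q'<J$ queries. In a hybrid run, answer its $i$-th query using $F^{(i)}$. By (b), the state before that query is independent of $v_{w_i},\dots,v_{w_J}$. By (a) and (9), its expected squared amplitude on pairs where the oracles of $F$ and $F^{(i)}$ differ is at most $2J\exp(-m/4)$.

Telescoping, the final states of the true and hybrid runs are at expected distance at most $2Q'\sqrt{2J\exp(-m/4)}$. The hybrid output is independent of $v_{w_J}$, so it hits the root with probability at most $k\exp(-m/4)$. For $n\ge CK^2$, the true output therefore hits the root with probability at most $1/8$. The rest of Section 6.4 is unchanged.

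For the upper bound, we use the quantum estimator of Tao et al. [15], in the form quoted in [16, Section 2]. At a point with $\|\nabla f\|\ge\epsilon$, it uses $O(\log(n/\xi))$ queries. With probability at least $8/15-2\xi$, it returns a unit vector within $\xi$ of $\nabla f/\|\nabla f\|$.

In each step, run it $O(\log(TM/\delta))$ times with $\xi=1/10$. Let $x^+$ be the lowest of $x$ and the resulting trial points $x-\epsilon u/(2L_1)$, and let $y=x$. With probability at least $1-\delta/2$, all $O(TM)$ steps meet the guarantee of Definition 1. Now run Algorithm 3 with failure parameter $\delta/2$, which at most doubles $M$. ∎

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 1

As in [4, 5], we compare nearby points to obtain approximate information about directional derivatives. Put $g=\nabla f(x)$ and $h=\epsilon/(4nL_1)$.

We maintain an orthonormal family, initially the standard basis. In round $j=1,2,\dots$, pair up its vectors, leaving at most one unpaired. For each pair, take $6j$ equally spaced unit vectors $w$ in its span, and replace the pair by one that maximizes $f(x+hw)$. Stop when a single vector $u$ remains.

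Round $j$ has at most $2n/2^j$ pairs. The number of comparisons is therefore at most $\sum_j12jn/2^j=O(n)$.

For every unit vector $w$, we have $|f(x+hw)-f(x)-h\langle g,w\rangle|\le L_1h^2/2$. So the vector $w$ that replaces a pair $(u_1,u_2)$ in round $j$ satisfies
$$\langle g,w\rangle\ge\cos\Big(\frac\pi{6j}\Big)\sqrt{\langle g,u_1\rangle^2+\langle g,u_2\rangle^2}-L_1h .$$
Let $\Phi_j$ be the length of the projection of $g$ onto the span of the family after round $j$, with $\Phi_0=\|g\|$. If round $j$ has $t_j$ pairs, the triangle inequality gives
$$\Phi_j\ge\cos(\pi/(6j))\,\Phi_{j-1}-t_jL_1h.$$
In the last round, the same lower bound holds for the signed quantity $\langle g,u\rangle$.

Now $\sum_jt_j=n-1$ and
$$\prod_j\cos\frac\pi{6j}\ge1-\sum_j\frac{\pi^2}{72j^2}>\frac34.$$
Hence $\langle g,u\rangle\ge\frac34\|g\|-\frac\epsilon4$, which is at least $\|g\|/2$ when $\|g\|>\epsilon$. ∎
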